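# Estimating distributions with categorical and continuous data and arbitrarily many cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint distribution of an unordered categorical variable with $c$ values and a second variable whose conditional densities belong to a known class and are bounded away from zero and infinity. An estimator is judged by its Kullback–Leibler regret: its excess risk over the best procedure that treats the cell labels symmetrically, that procedure being chosen with knowledge of the true distribution. We determine the minimax regret up to constant factors, for all large sample sizes $n$ and all $c\ge2$. For a regular $d$-dimensional class it is $\min\{c/n,\,n^{-2/(d+3)}\}$. For densities of Hölder smoothness $s$ on $[0,1]^p$ it is $\min\{(c/n)^{2s/(2s+p)},\,(\log n)^{-2s/p}\}$. In particular, the regret can be made to vanish uniformly in the number of cells and their probabilities, which the usual mixed-data kernel estimator does not achieve. The case $d=0$ gives the exact order of the regret for purely categorical data.

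## 1. Introduction and background

The frequency approach to mixed data estimates a separate density in every cell of the categorical variable. It is inaccurate when cells are thinly populated, and it says nothing about empty cells. Li and Racine [15] addressed this by smoothing across cells with the kernel of Aitchison and Aitken [2], choosing the smoothing parameters by cross-validation. They were motivated by samples having more cells than observations, but their theorems keep the number of cells fixed. Two questions therefore remain. How well can one pool information across arbitrarily many cells? From how many cells onward is pooling necessary?

Work on growing numbers of cells usually assumes a relationship among them. Grund and Hall [8] use the geometry of binary vectors, Norets and Pelenis [17] use smoothness along ordered categories, and Fan, Ke and Shi [5] assume a small number of shared component densities. Without some such assumption, no estimator is uniformly consistent when cells outnumber observations. One can still ask an estimator to do nearly as well as the best pooling method for the distribution at hand.

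For an unordered variable, a pooling method should not depend on the names of the cells. The cross-validated kernel estimator has this property, as do exchangeable hierarchical Bayes estimators. We take as benchmark the best of *all* such methods, selected by an oracle who knows the true distribution. This benchmark comes from compound decision theory [7,11].

For purely categorical data the problem was posed by Orlitsky and Suresh [19], who analyzed variants of the Good–Turing estimator [6] and proved a lower bound of $\min\{c/n,n^{-2/3}\}$ up to logarithms. The closest work to ours is that of Han, Niles-Weed, Shen and Wu [10]. For a Poisson sample size they obtained the upper bound $C\min\{c/n,n^{-2/3}\}\log^{14}(nc)$. They left open both a bound at this rate that is uniform in $c$ and the case of a fixed sample size.

In this paper we find the order of the minimax regret for mixed data, with a fixed sample size and no condition on the cell probabilities. The conditional densities are assumed to be bounded above and below and to lie in a known class, either regular finite-dimensional or of polynomial metric entropy. Let $M(\varepsilon)$ be the Hellinger covering number of the class. In both cases the minimax regret grows with $c$ like the risk of the frequency estimator, and then stops growing at the level $\varepsilon^2$ determined by
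$$M(\varepsilon)\asymp n\varepsilon^3. \tag{1.1}$$
This is a counterpart of the equation $\log M(\varepsilon)\asymp n\varepsilon^2$ that governs the estimation of one density [22]. As a special case, the result answers the two questions of [10] and removes the logarithms.

Section 2 introduces the criterion and treats categorical data. Section 3 gives the estimator and the main results for mixed data. Section 4 examines the kernel estimator, and Section 5 discusses limitations and extensions. Proofs are in the appendices.

## 2. Estimating a distribution with categorical data

Let $X_1,\dots,X_n$ be i.i.d. on $\{1,\dots,c\}$ with probabilities $\pi_x$. The risk of an estimator is
$$R(\hat\pi,\pi)=E\sum_x\pi_x\log(\pi_x/\hat\pi_x).$$
We use this loss because the summed squared error is insensitive to sparseness. For the sample frequencies its mean is at most $1/n$, whatever the value of $c$.

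An estimator is *equivariant* if permuting the cell labels in the data permutes the estimate in the same way. Define
$$R^*(\pi)=\inf_{\hat\pi\ \text{equivariant}}R(\hat\pi,\pi),\qquad r(n,c)=\inf_{\hat\pi}\sup_\pi\,\{R(\hat\pi,\pi)-R^*(\pi)\}. \tag{2.1}$$
The first infimum is taken separately for each $\pi$. The second runs over all estimators.

**Theorem 2.1.** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $c\ge2$,*
$$C^{-1}\min\{c/n,\,n^{-2/3}\}\le r(n,c)\le C\min\{c/n,\,n^{-2/3}\}.$$

This is the case of Theorem 3.2 below in which the second variable takes only one value.

## 3. Estimating a distribution with mixed data

Let $Y$ take values in a standard Borel space $\mathcal Y$ with a reference probability measure $\nu$. We observe $n$ i.i.d. copies of $(X,Y)$ with density $f(x,y)=\pi_xg_x(y)$. Let $\mathcal F_c$ be the set of such densities with $\pi$ an arbitrary probability vector and $g_1,\dots,g_c$ arbitrary members of a class $\mathcal G$. The risk is $R(\hat f,f)=E\sum_x\int f\log(f/\hat f)\,d\nu$. We define $R^*(f)$ and $r(n,c)$ as in (2.1), with the supremum taken over $\mathcal F_c$.

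For nonnegative functions write
$$\rho^2(u,v)=\int(\sqrt u-\sqrt v)^2d\nu,\qquad D(u\|v)=\int\{u\log(u/v)-u+v\}\,d\nu.$$
We use $D$ in the same way on other spaces. Let $M(\varepsilon)$ be the least number of $\rho$-balls of radius $\varepsilon$, centered in $\mathcal G$, that cover $\mathcal G$.

**Assumption (A).** For some $a>0$, every $g\in\mathcal G$ satisfies $a\le g\le1/a$.

**Assumption (B1).** For some $d\ge0$ and $C_0$: (i) for $0<\varepsilon\le r$, every ball of radius $r$ in $\mathcal G$ can be covered by $C_0(r/\varepsilon)^d$ balls of radius $\varepsilon$; (ii) $M(\varepsilon)\ge\varepsilon^{-d}/C_0$ for $\varepsilon\le1$.

**Assumption (B2).** For some $\beta>0$, $\log M(\varepsilon)\asymp\varepsilon^{-1/\beta}$ as $\varepsilon\to0$.

We assume (A) together with one of (B1) and (B2). Assumption (B1) covers a variable $Y$ with $d+1$ values whose probabilities are bounded below. It also covers minimal exponential families with bounded statistics and parameter in a closed ball. Assumption (B2) holds with $\beta=s/p$ for the densities on $[0,1]^p$ that satisfy (A), with $a<1$, and have Hölder norm of order $s$ at most $L>1$.

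*The frequency estimator.* Put $\gamma=1$ under (B1) and $\gamma=2\beta/(2\beta+1)$ under (B2). Let $Z_x$ be the unordered list of $Y$-values in cell $x$. For a list $z$ of length $|z|=j$, let $\tilde g_z$ maximize the likelihood of $z$ over a fixed maximal $(j+1)^{-\gamma/2}$-separated subset of $\mathcal G$. Put
$$\tilde\theta_z=(j+1)\tilde g_z.$$
The frequency estimator is $\tilde f(x,y)\propto\tilde\theta_{Z_x}(y)$.

*The pooled estimator.* A *type* is a function $\theta=\mu g$ with $\mu>0$ and $g\in\mathcal G$. Cell $x$ has type $n\pi_xg_x$. We integrate over lists by $\int\phi(z)\,dz=\sum_j(j!)^{-1}\int\phi\,d\nu^j$. A Poisson process with intensity $\theta$ then has density
$$p_\theta(z)=e^{-\mu}\prod_{y\in z}\theta(y).$$
For a finite measure $G$ on types, define
$$S_G(z)=\int p_\theta(z)\,dG(\theta),\qquad t_G(z)(y)=\frac{S_G(z+y)}{S_G(z)}, \tag{3.1}$$
where $z+y$ is the list $z$ with $y$ added. Thus $t_G(z)$ is the posterior mean of $\theta$ under $G$; this is Robbins' formula [21]. We estimate $G$ by maximum likelihood, as in [10,13], but separately for each dyadic band of cell counts.

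The tuning constants are as follows.

- Under (B1), put $\varepsilon=n^{-1/(d+3)}$ and $\tau=1/(4d+10)$. Let $m_0$ and $m_*$ be the largest powers of two not exceeding $\log^2n$ and $\varepsilon^{-2}$, respectively. Put $\kappa_m=(m\varepsilon^2)^{-\tau/6}$.
- Under (B2), put $\tau=\beta/(6\beta+2)$. Let $m_0=m_*$ be the largest power of two not exceeding $(\eta_0\log n)^{2\beta+1}$, where $\eta_0>0$ is a sufficiently small constant.

For each power of two $m$ with $m_0<m\le m_*$, define a band, a window and a set of types:
$$B_m=\{m/2<|z|\le m\},\quad W_m=\{m/8\le|z|\le4m\},\quad \Theta_m=\{\mu g: m/16\le\mu\le8m\}.$$
For $m=m_0$, replace the three lower limits by $|z|\ge1$, $|z|\ge1$ and $\mu>0$. Lemma A.4 constructs a finite set $\mathcal S_m$ of measures on $\Theta_m$, depending only on $n$, $m$ and $\mathcal G$. Let $\hat G_m$ maximize
$$\sum_{x:Z_x\in W_m}\log S_G(Z_x)-\int_{W_m}S_G(z)\,dz \tag{3.2}$$
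over $\mathcal S_m$. Ties are broken in a fixed order, and for $G=0$ we let $t_G$ be a fixed element of $\Theta_m$. Write $\hat t_m=t_{\hat G_m}$. For a nonempty cell set
$$\hat\theta_x=\begin{cases}\hat t_{m_0}(Z_x)+1/n,&Z_x\in B_{m_0},\\ \hat t_m(Z_x),&Z_x\in B_m,\ m>m_0,\ \text{and }\rho(\hat t_m(Z_x),\tilde\theta_{Z_x})\le2\kappa_m,\\ \tilde\theta_{Z_x},&\text{otherwise}.\end{cases}$$
The empty cells, if there are any, share equally the function $\hat\theta_{\rm new}(y)=S_{\hat G_{m_0}}(\{y\})+1/n$. Normalizing gives the estimator $\hat f$.

**Theorem 3.1.** *Under Assumption (A), and (B1) or (B2) as indicated, there are $C$ and $n_0$, depending only on $\mathcal G$, such that the following hold for all $n\ge n_0$, all $c$ and all $f\in\mathcal F_c$.*

(i) *Under (B1), $R(\hat f,f)-R^*(f)\le Cn^{-2/(d+3)}$.*

(ii) *Under (B2),*
$$R(\hat f,f)-R^*(f)\le Cn^{-\tau/2}+C(\log n)^{-2\beta}\sum_{x:\,n\pi_x\ge m_*/4}\pi_x.$$

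By (ii), sparse cells contribute only a negative power of $n$, however many of them there are. The next theorem shows that the worst-case bounds cannot be improved.

**Theorem 3.2.** *Under Assumption (A), for all $n\ge n_0$ and $c\ge2$,*
$$r(n,c)\asymp\begin{cases}\min\{c/n,\ n^{-2/(d+3)}\}&\text{under (B1)},\\[2pt] \min\{(c/n)^{2\beta/(2\beta+1)},\ (\log n)^{-2\beta}\}&\text{under (B2)}.\end{cases}$$
*The implied constants and $n_0$ depend only on $\mathcal G$. In each case the minimum is attained in order by $\tilde f$ when the first term is the smaller, and by $\hat f$ otherwise.*

Sample splitting is therefore minimax in order until $c$ reaches $n^{(d+1)/(d+3)}$ under (B1), or $n/(\log n)^{2\beta+1}$ under (B2). Beyond that point, further cells do not increase the order of the regret of $\hat f$.

Both limiting rates solve (1.1), for which there is an informal explanation. Rounding $\log\pi_x$ and $g_x$ to accuracy $\varepsilon$ leaves about $M(\varepsilon)/\varepsilon$ types in each band. Learning their frequencies costs $M(\varepsilon)/(n\varepsilon)$, which balances the rounding error $\varepsilon^2$ exactly when (1.1) holds.

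## 4. Comparison with the kernel estimator

For one unordered variable and $Y\in[0,1]^p$, the estimator of [15] is
$$\frac1n\sum_{i=1}^n l(X_i,x,\lambda)\,W_h(Y_i,y).$$
Here $W_h\ge0$ is a kernel, $l=1-\lambda$ if $X_i=x$, and $l=\lambda/(c-1)$ otherwise. We restrict the estimate to the cube and normalize it.

For $0\le\lambda\le(c-1)/c$ this estimator is *monotone*: at each $y$, its value in an occupied cell is at least its value in an empty cell. It is equivariant whenever $(\lambda,h)$ is chosen without reference to the labels. This includes cross-validation, and also constants chosen with knowledge of $f$.

**Proposition 4.1.** *Suppose (A) holds and $\mathcal G$ contains two distinct densities. Then there is $b>0$ such that, for every large even $n$, some $f\in\mathcal F_n$ satisfies $R(\check f,f)-R^*(f)\ge b$ for every monotone equivariant estimator $\check f$.*

The reason is that an observation carries information about which kind of cell produced it, and so it should *lower* the estimate at some values of $y$. A nonnegative kernel cannot do this, whereas (3.1) can.

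## 5. Possible extensions

The estimator requires knowledge of $\mathcal G$, and we make no claim about the cost of computing (3.2). Adaptive and computationally efficient versions would be useful. Assumption (A) excludes Gaussian location families on the whole line, and relaxing it would require control of the tails.

When the cells arise from several categorical variables, the theorems apply with the cells treated as unordered. The benchmark then does not include methods that exploit the product structure, such as product kernels. Competing with both kinds of method at once is a further problem.

## Appendix A

This appendix proves Theorem 3.1. Throughout, $n$ is large and $C$ depends only on $\mathcal G$. We use the elementary bounds
$$\rho^2(u,v)\le D(u\|v)\le C\{1+\log_+\sup(u/v)\}\,\rho^2(u,v). \tag{A.1}$$

*The oracle.* Write $\mu_i=n\pi_i$, $\theta_i=\mu_ig_i$ and $p_i=p_{\theta_i}$. Let $\sigma$ be a uniform random permutation, and give cell $x$ the type $\theta_{\sigma(x)}$. We write $Z^i$ for the list generated by index $i$. Put
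$$f^*(x,\cdot)=E[\theta_{\sigma(x)}\mid\text{data}]/n.$$
This is the Bayes estimator, and it is equivariant. An equivariant estimator has the same risk for every $\sigma$, so $f^*$ attains $R^*(f)$. For any estimator $\check f$, the regret averaged over $\sigma$ is $E\,D(f^*\|\check f)$.

The *pattern* of a sample [18] is obtained by naming cells in order of first appearance and retaining the $Y$-values. The estimator $f^*$ is the same in all empty cells. Merging those cells into one, called "new", turns $f^*$ into the conditional density of the next entry of the pattern. For any such conditional density $q$, which we call a *predictor*, put $\Delta(q,f)=E\,D(f^*\|q)$.

A predictor $q$ gives an equivariant estimator with regret at most $\Delta(q,f)$. Conversely, take any estimator, merge its empty cells, and average it over the labels given the pattern. By convexity, neither step increases $E\,D(f^*\|\cdot)$. Hence
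$$r(n,c)=\inf_q\sup_{f\in\mathcal F_c}\Delta(q,f). \tag{A.2}$$
Cells of probability zero do not affect $\Delta$, so $r(n,c)$ is nondecreasing in $c$. From now on we regard $\hat f$ as a predictor, always including $\hat\theta_{\rm new}$ in its normalization.

*Poisson sampling.* Let $E_0$ refer to a Poisson$(n)$ sample size $T$. Under $E_0$ the lists $Z^i$ are independent with densities $p_i$. Conditioning on $T=n$ recovers our model and leaves the posterior of $\sigma$ unchanged. Since $P(T=n)\ge1/(3\sqrt n)$, Jensen's inequality gives
$$EV\le\log(3\sqrt n\,E_0e^V). \tag{A.3}$$
If $V\ge0$ depends only on lists whose indices have total probability at most $1/2$, then
$$EV\le5E_0V. \tag{A.4}$$
Indeed, the remaining count is Poisson with mean at least $n/2$, so each of its probabilities is at most $(n/2)^{-1/2}$.

*Notation for band $m$.* Let $I_m=\{i:m/16<\mu_i\le8m\}$, with no lower limit when $m=m_0$. Put $G=\sum_{i\in I_m}\delta_{\theta_i}$, $S=S_G$ and $t=t_G$, and let
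$$H^2(G')=\int_{W_m}(\sqrt S-\sqrt{S_{G'}})^2dz.$$
Suppose we are told which cells carry each of the indices outside $I_m$. For a remaining cell $x$ and $i\in I_m$, let $\Pi_{xi}$ be the resulting posterior probability that $\sigma(x)=i$. Define
$$w_{xi}=p_i(Z_x)/S(Z_x),\qquad D_x=D(\Pi_{x\cdot}\|w_{x\cdot}),\qquad \theta^m_x=\sum_i\Pi_{xi}\theta_i.$$
Note that $t(Z_x)=\sum_iw_{xi}\theta_i$. For a cell whose index was revealed, $\theta_x^m$ is its true type. Finally put
$$K_m=n\varepsilon^2(m\varepsilon^2)^\tau\ \text{ under (B1)},\qquad K_m=n^{1-\tau}\ \text{ under (B2)}.$$
In both cases $K_m\ge\log n$.

**Proof of Theorem 3.1.** By Lemma A.1 we may assume that every $\pi_i\ge n^{-8}$. Normalizing $\hat\theta$ to total mass $n$ can only decrease its divergence from $nf^*$. Convexity of $D(\cdot\|\hat\theta_x)$ then gives
$$n\Delta(\hat f,f)\le E\,D(U\|\hat\theta_{\rm new})+\sum_mE\!\!\sum_{x:Z_x\in B_m}\!\!D(\theta_x^m\|\hat\theta_x)+E\!\!\sum_{i:|Z^i|>m_*}\!\!D(\theta_i\|\tilde\theta_{Z^i}), \tag{A.5}$$
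where $U=\sum_i\theta_i1\{Z^i=\emptyset\}$.

A binomial or Poisson count with mean at most $v/2$ reaches $v$ with probability at most $e^{-v/6}$. The same bound holds for a count with mean at least $2v$ being at most $v$. Since $m_0/\log n\to\infty$, with probability $1-o(n^{-k})$ for every $k$ no such deviation occurs for any index and any power of two $v\in[m_0/8,4m_*]$.

The random quantities in (A.5) are bounded by a power of $n$, so the exceptional event contributes $o(1)$. Outside it, every list in $W_m$ has its index in $I_m$. We may therefore compute (3.2), and the $m$th inner sum in (A.5), using $I_m$ only. Likewise we may restrict $U$ to $I_{m_0}$, and the last sum to $\mu_i>m_*/2$.

Lemmas A.3–A.5 give
$$E\sum_xD_x\le CK_m,\qquad EH^2(\hat G_m)\le CK_m. \tag{A.6}$$

*Large cells.* By Lemma A.2, the last term of (A.5) is at most
$$C\sum_{\mu_i>m_*/2}\mu_i^{1-\gamma}\le Cn\,m_*^{-\gamma}\sum_{\mu_i>m_*/2}\pi_i. \tag{A.7}$$

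*Empty cells and the lowest band.* Let $m=m_0$. Under $E_0$, $U(y)$ is a sum of independent variables in $[0,8m/a]$ and has mean $S(\{y\})$. For each $y$, Bernstein's inequality gives
$$\big(\sqrt{U(y)}-\sqrt{S(\{y\})}\big)^2\le Cm\log n$$
except with probability $2n^{-3}$. Conditioning on $T=n$ multiplies this probability by at most $3\sqrt n$, and the left side never exceeds $n/a$. By (A.1) and (A.6), the first term of (A.5) is at most $C(m\log n+K_m)\log n$.

For $Z_x\in B_m$, the triangle inequality in $\ell^2$ gives
$$\rho^2(\theta_x^m,t(Z_x))\le\sum_i\mu_i(\sqrt{\Pi_{xi}}-\sqrt{w_{xi}})^2\le8mD_x.$$
Apply Lemma A.5(ii) with $\phi_{G'}=1_{B_m}\rho^2(t,t_{G'})/(16m)$, and then Lemma A.6(i). This yields
$$E\sum_{x:Z_x\in B_m}\rho^2(t(Z_x),\hat t_m(Z_x))\le CmK_m.$$
Adding $1/n$ to an estimate moves it by at most $1/n$ in $\rho^2$, and there are at most $n$ nonempty cells. By (A.1), the empty cells and the lowest band together contribute at most
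$$Cm_0K_{m_0}\log n. \tag{A.8}$$
Under (B2) there are no other bands, so (A.7) and (A.8) prove (ii). Under (B1), both expressions are $O(n\varepsilon^2)$.

*The other bands.* Assume (B1), let $m>m_0$, and write $\kappa=\kappa_m\ge1$. For $Z_x\in B_m$, the types in $\Theta_m$, their averages and $\tilde\theta_{Z_x}$ all lie between $m/C$ and $Cm$. For such functions, $D(u\|v)$, $\rho^2(u,v)$ and $\|u-v\|_2^2/m$ are of the same order. Put
$$e_x^2=\sum_i(\Pi_{xi}+w_{xi})\,\rho^2(\theta_i,\tilde\theta_{Z_x}).$$
By convexity, $\theta_x^m$ and $t(Z_x)$ are both within $\rho$-distance $e_x$ of $\tilde\theta_{Z_x}$. Their difference is $\sum_i(\Pi_{xi}-w_{xi})(\theta_i-\tilde\theta_{Z_x})$, so the Cauchy–Schwarz inequality gives
$$\rho^2(\theta_x^m,t(Z_x))\le Ce_x^2D_x.$$
For every integer $r\ge1$ we also have
$$E\sum_{x:Z_x\in B_m}e_x^{2r}\le C_r\sum_{i\in I_m}E_0\rho^{2r}(\theta_i,\tilde\theta_{Z^i})\le C_r\,n/m. \tag{A.9}$$
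To see this, apply Jensen's inequality to the $\Pi$ and $w$ parts separately. For the first, use the tower property and then (A.4). For the second, use (A.4) and then $S(Z_x)w_{xi}=p_i(Z_x)$. The last step is Lemma A.2.

Let $\phi_{G'}=1_{B_m}\min\{1,\rho^2(t,t_{G'})\}$. We always have $\rho(\theta_x^m,\hat\theta_x)\le e_x+2\kappa$. If $e_x\le\kappa$ and $\phi_{\hat G_m}(Z_x)<1$, then $\hat\theta_x=\hat t_m(Z_x)$. Consequently
$$D(\theta_x^m\|\hat\theta_x)\le C\kappa^2\{D_x+\phi_{\hat G_m}(Z_x)\}+Ce_x^21\{e_x>\kappa\}.$$
By (A.6), (A.9) and Lemmas A.5(ii) and A.6(ii), band $m$ contributes at most
$$C_r\{\kappa^3K_m+\kappa^{3-r}n/m\}.$$
Taking $r\ge3+12/\tau$, this is at most $Cn\varepsilon^2(m\varepsilon^2)^{\tau/2}$. The sum over dyadic $m\le\varepsilon^{-2}$ is $O(n\varepsilon^2)$, which proves (i). $\square$

We now prove the lemmas used above.

**Lemma A.1.** *For every $f$ there is an $f'$, possibly on a different finite set of cells, with all cell probabilities at least $n^{-8}$ and $\Delta(\hat f,f)\le\Delta(\hat f,f')+C/n$. It is obtained by deleting the cells of probability below $n^{-4}$, possibly adding cells of probability at most $n^{-4}$, and rescaling by a factor of at most 2.*

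**Proof.** Call a cell tiny if its probability is below $n^{-4}$, and let $\alpha$ be the total probability of the tiny cells. If $\alpha<n^{-4}$, delete them and renormalize. Otherwise replace them by $n^4$ cells of probability $\alpha/n^4$. Draw the densities of these cells independently from those of the tiny cells, with probabilities $\pi_i/\alpha$.

The law of the pattern of $n+1$ observations, averaged over $f'$, is within total variation $2n^{-2}$ of its law under $f$. This is clear in the first case. In the second, each law can be coupled with the model in which every draw from these cells is declared new. Each coupling fails only when such a cell repeats, which has probability at most $n^{-2}$.

Let $q=(1-1/n)f^*+\hat f/n$, taking $q=\hat f$ on patterns that are impossible under $f$. Since $\hat f\ge n^{-C}$ and $f^*\le1/a$, we have $|\log(q/\hat f)|\le C\log n$. Evaluating at the next entry of the pattern,
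$$\Delta(\hat f,f)\le E_f\log(q/\hat f)+2/n\le\operatorname*{ave}_{f'}E_{f'}\log(q/\hat f)+C/n.$$
Finally, $E_{f'}\log(q/\hat f)=\Delta(\hat f,f')-\Delta(q,f')\le\Delta(\hat f,f')$. $\square$

**Lemma A.2.** *For every index, $E\,D(\theta_i\|\tilde\theta_{Z^i})\le1+C\mu_i^{1-\gamma}$. Under (B1), $\int p_\theta(z)\rho^{2r}(\theta,\tilde\theta_z)\,dz\le C_r$ for every type $\theta$ and every $r\ge1$.*

**Proof.** Condition on $j$ observations from $g$, and put $\delta=(j+1)^{-\gamma/2}$. Let $g^\circ$ be a point of the separated set within $\delta$ of $g$, and let $L$ denote the likelihood. For any point $g'$ of that set, the Cauchy–Schwarz inequality and (A) give
$$P(\tilde g=g')\le\left\{E\sqrt{L(g')/L(g)}\;E\sqrt{L(g)/L(g^\circ)}\right\}^{1/2}\le\exp\{-j\rho^2(g,g')/4+Cj\delta^2\}.$$
Under (B1), at most $C(1+u)^d$ points lie within $u\delta$ of $g$, so all moments of $\rho(g,\tilde g)/\delta$ are bounded. Under (B2), there are at most $\exp\{C(j+1)\delta^2\}$ points, so $E\rho^2(g,\tilde g)\le C\delta^2$.

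Now
$$D(\mu g\|(j+1)\tilde g)=\mu\log\frac{\mu}{j+1}-\mu+j+1+\mu D(g\|\tilde g).$$
For a binomial count, $E[\mu/(j+1)]\le1$. Jensen's inequality and (A.1) give the first assertion. The second follows from
$$\rho(\theta,\tilde\theta)\le|\sqrt\mu-\sqrt{j+1}|+\sqrt{j+1}\,\rho(g,\tilde g),$$
because the first term has uniformly bounded moments for a Poisson count. $\square$

The next lemma compares the oracle's posterior with one that looks at a single cell. Comparisons of this kind are studied in [7,9,10,16]. Our proof uses the random-order entropy bound for matchings of Radhakrishnan [20], in the form developed in [3,4].

**Lemma A.3.** *Let $I$ be a set of indices with $0<\pi_i\le1/4$, and define $S$, $\Pi$, $w$ and $D_x$ with $I$ in place of $I_m$. Suppose $I$ is partitioned into classes $A$, and that $\int p_i^2/p_l\le\Gamma$ whenever $i$ and $l$ are in the same class. Then*
$$E\sum_xD_x\le\log(3\sqrt n)+5\Gamma^2\sum_A\log(e|A|).$$

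**Proof.** Let $k=|I|$ and fix the data. The posterior probability of a bijection $\sigma$ is $\prod_xw_{x\sigma(x)}/\operatorname{per}w$, where $\operatorname{per}$ denotes the permanent. Its entropy is
$$\mathcal H=\log\operatorname{per}w-\sum_{x,i}\Pi_{xi}\log w_{xi}.$$
Give the cells independent uniform marks $u_x\in[0,1]$. Visit them in decreasing order of mark, and assign to each an unused index with probability proportional to $\Pi_{xi}$. This produces the law
$$Q(\sigma)=\prod_x\frac{\Pi_{x\sigma(x)}}{\sum_{x':u_{x'}\le u_x}\Pi_{x\sigma(x')}}.$$
Gibbs' inequality gives $\mathcal H\le-E\log Q(\sigma)$, with $\sigma$ drawn from the posterior.

Given $\sigma$ and $u_x=u$, the denominator for $x$ has mean $b+u(1-b)$, where $b=\Pi_{x\sigma(x)}$. Also
$$\int_0^1\log\{b+u(1-b)\}\,du=-1+\frac{b\log(1/b)}{1-b}\le-1+b\log(e/b).$$
Averaging over the marks and using Jensen's inequality, we obtain
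$$\sum_xD_x\le-k-\log\operatorname{per}w+E\Big[\sum_{i\in I}b_i\log(e/b_i)\ \Big|\ \text{data}\Big], \tag{A.10}$$
where $b_i=\Pi_{\sigma^{-1}(i),i}$.

Under $E_0$, the shuffled lists have density $(k!)^{-1}\operatorname{per}w\prod_xS(Z_x)$. Hence $E_0[1/\operatorname{per}w]=k^k/k!\le e^k$. By (A.3), the first two terms of (A.10) together have mean at most $\log(3\sqrt n)$.

For $i,l\in A$ put
$$R_{il}=\frac{p_l(Z^i)\,p_i(Z^l)}{p_i(Z^i)\,p_l(Z^l)}.$$
Exchanging $i$ and $l$ multiplies the posterior weight of a bijection by $R_{il}$. Therefore $E[R_{il}\mid\text{data},\sigma(x)=i]=\Pi_{xl}/\Pi_{xi}$, and the sum of this over $l\in A$ is at most $1/\Pi_{xi}$. Two applications of Jensen's inequality, followed by (A.4), give
$$Eb_i\le E\Big(\sum_{l\in A}R_{il}\Big)^{-1}\le|A|^{-2}\sum_{l\in A}ER_{il}^{-1}\le5\Gamma^2/|A|.$$
The tangent bound $b\log(e/b)\le|A|^{-1}+b\log|A|$ completes the proof. $\square$

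**Lemma A.4.** *For each $m$ there is a finite set $\mathcal S_m$ of finitely supported measures on $\Theta_m$ with $\log|\mathcal S_m|\le CK_m$. Their masses are at most $n^C$, and at most $Cn/m$ if $m>m_0$. For every $f$ with all $\pi_i\ge n^{-8}$:*

(i) *some $G^\circ\in\mathcal S_m$ satisfies $\int_{W_m}(S-S_{G^\circ})^2/S_{G^\circ}\le CK_m$;*

(ii) *$I_m$ has a partition as in Lemma A.3 with $\Gamma^2\sum_A\log(e|A|)\le CK_m$.*

**Proof.** Fix a reference type $\theta_0$ and put $u_\theta=(\theta-\theta_0)/\sqrt{\theta_0}\in L^2(\nu)$. Direct integration gives $\int p_\theta p_{\theta'}/p_{\theta_0}=\exp\langle u_\theta,u_{\theta'}\rangle$. Hence, for any finite linear combination,
$$\int\frac{(\sum_\theta\alpha_\theta p_\theta)^2}{p_{\theta_0}}=\sum_{r\ge0}\frac1{r!}\Big\|\sum_\theta\alpha_\theta u_\theta^{\otimes r}\Big\|^2. \tag{A.11}$$
We also use the fact that the error $\int(S-S')^2/S'$ is subadditive in the pair $(S,S')$.

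Split $I_m$ into octaves $v/2<\mu_i\le v$, where $v$ is a power of two. There are seven octaves if $m>m_0$, and $O(\log n)$ if $m=m_0$. The *$(\eta,\delta)$-grid* of an octave consists of the types $\mu g$ in which $g$ belongs to a minimal $\delta$-net of $\mathcal G$ and $\mu$ belongs to a grid of $[v/2,v]$. That grid includes the endpoints and has $O(1/\eta)$ points, with spacing at most $v\eta$.

Rounding $\mu_i$ and $g_i$ to the grid partitions the indices of the octave into classes. Within a class, (A) gives $\|u_\theta\|^2\le Cv(\eta^2+\delta^2)$, with any member as reference.

*Case (B1).* Put $\omega=m\varepsilon^2\le1$, $\delta=\varepsilon\omega^\tau$ and $\eta=\delta^{1/2}m^{-1/4}$. Then $\delta\le\eta$ and $m\eta^2\le1$, so $\Gamma\le C$. By the choice of $\tau$,
$$\delta^{-d}/\eta=n\delta^2=n\varepsilon^2\omega^{2\tau}.$$
Thus each octave has at most $k=\lceil Cn\delta^2\rceil$ grid points.

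Write $\mu_i=\lambda\mu'+(1-\lambda)\mu''$, with adjacent grid values $\mu',\mu''$ and $\lambda\ge1/2$. Let $g'$ be the rounded value of $g_i$. Replace $p_i$ by
$$p_i^\circ=\lambda p_{\mu'g'}+(1-\lambda)p_{\mu''g'}.$$
Apply (A.11) to $p_i-p_i^\circ$ with reference $\mu'g'$. The term $r=0$ vanishes, the term $r=1$ is at most $Cv\delta^2$, and the remaining terms total at most $Cv^2\eta^4\le Cv\delta^2$. Since $p_i^\circ\ge p_{\mu'g'}/2$, the error summed over $i$ is at most $Cn\delta^2$.

Next let $\alpha$ be the resulting total weight at a grid point, and put $b=\min(v,1)$. Increase $\alpha$ to $j^2/b$, where $j=\lceil\sqrt{b\alpha}\rceil$. A list from this octave is nonempty with probability at most $b$, so the increase costs at most 4 per grid point on $W_m$. Because weights only increase, the combined error of the two steps is at most twice the sum of their errors.

In each octave, both $\sum j^2$ and the number of indices are at most $V$, where $V=Cn/m$ if $m>m_0$ and $V=n^9$ if $m=m_0$. Let $\mathcal S_m$ consist of all measures with weights $j^2/b$ and $\sum j^2\le V$ in each octave. Per octave, the logarithm of the number of choices and the sum $\sum_A\log(e|A|)$ are both at most
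$$k+k\log(1+V/k).$$
Summed over octaves, this is at most $Ck\log(e/\omega)$ if $m>m_0$, and at most $Ck\log^2n$ if $m=m_0$. Both are $O(K_m)$, since in the second case $\omega$ is bounded by a negative power of $n$. The same bounds cover the approximation error.

*Case (B2).* Put $\eta=\delta=m^{-\gamma/2}$, so that $m\delta^2=\delta^{-1/\beta}\le\eta_0\log n$. Form the classes with this grid. Then round each $\theta_i$ to a type $\theta_i'$ in the finer $(n^{-2\tau},n^{-2\tau})$-grid.

In each class $A$, take one rounded type as reference and call its density $p_A$. All original and rounded types of the class satisfy $\|u_\theta\|^2\le b:=Cv\delta^2$. For small $\eta_0$, the number of classes, $\Gamma$ and $e^{2b}$ are all at most $n^\tau$. This proves (ii).

By (A.11),
$$\int\frac{(p_i-p_{\theta_i'})^2}{p_A}\le(1+b)e^b\|u_{\theta_i}-u_{\theta_i'}\|^2\le Cvn^{-3\tau},\qquad \int\frac{(p_{\theta_i'}-p_A)^2}{p_A}\le be^b\le Cvn^\tau.$$
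Let $\bar p_A=|A|^{-1}\sum_{i\in A}p_i$. Sample $k=\lceil n^{4\tau}\rceil$ indices from $A$ with replacement and average their rounded densities, as in Maurey's argument. Computing the variance shows that some such average $\bar p_A'$ satisfies
$$\int(\bar p_A-\bar p_A')^2/p_A\le Cvn^{-3\tau}.$$
Take $S_{G^\circ}=\sum_A|A|(\bar p_A'+n^{-\tau}p_A)$. Its error on $W_m$ is at most
$$\sum_A|A|(Cvn^{-2\tau}+2vn^{-\tau})\le Cn^{1-\tau}.$$
Let $\mathcal S_m$ consist of all measures of this form. Each is specified by at most $n^\tau$ integers $|A|\le n^8$ and, for each of them, $k+1$ points of the finer grids. Hence $\log|\mathcal S_m|\le Cn^{5\tau+2\tau/\beta}=Cn^{1-\tau}$. $\square$

**Lemma A.5.** *Suppose all $\pi_i\ge n^{-8}$, and let $\hat G$ maximize (3.2) computed from the indices in $I_m$.*

(i) $EH^2(\hat G)\le CK_m$.

(ii) *For any functions $0\le\phi_{G'}\le1$ indexed by $G'\in\mathcal S_m$,*
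$$E\sum_{i\in I_m}\phi_{\hat G}(Z^i)\le2E\int S\phi_{\hat G}+CK_m.$$

**Proof.** Independence and $1+u\le e^u$ give, for any function $\phi$,
$$E_0\exp\sum_{i\in I_m}\phi(Z^i)\le\exp\int S(e^\phi-1). \tag{A.12}$$
Let $\ell$ denote the criterion (3.2). Then (A.12) and Lemma A.4(i) yield
$$E_0\exp\tfrac12\{\ell(G')-\ell(G)+H^2(G')\}\le1,\qquad E_0\exp\{\ell(G)-\ell(G^\circ)\}\le e^{CK_m}.$$
Sum the first bound over $G'\in\mathcal S_m$ and apply (A.3) to both. Since $\ell(\hat G)\ge\ell(G^\circ)$, we obtain (i).

For (ii), (A.12) gives $E_0\exp\{\sum_i\phi_{G'}(Z^i)-2\int S\phi_{G'}\}\le1$. Sum over $G'$ and apply (A.3) again. $\square$

The last lemma passes from mixture densities to posterior means. Using higher derivatives for this purpose is an idea of Jiang and Zhang [12].

**Lemma A.6.** *Let $G'\in\mathcal S_m$, and write $S'=S_{G'}$, $t'=t_{G'}$ and $H=H(G')$.*

(i) $\int_{B_m}S\rho^2(t,t')\le CmH^2$.

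(ii) *Under (B1), for $m>m_0$, $\kappa\ge1$ and every integer $r\ge2$,*
$$\int_{B_m}S\min\{1,\rho^2(t,t')\}\le C_r\{\kappa(H^2+1)+\kappa^{1-r}n/m\}.$$

**Proof.** (i) At each $(z,y)$,
$$\sqrt{S(z)}\,|\sqrt t-\sqrt{t'}|\le|\sqrt S-\sqrt{S'}|(z+y)+\sqrt{t'}\,|\sqrt S-\sqrt{S'}|(z).$$
Square and integrate, using $\int t'd\nu\le8m$ and $\iint\phi(z+y)\,d\nu(y)\,dz=\int|z|\phi(z)\,dz$.

(ii) We may assume $G\ne0$. Put $F=(S'-S)/(S'+S)$ and $\nabla_yF(z)=F(z+y)-F(z)$. With $\bar t=t_{G+G'}$,
$$\nabla F=(1-F^2)\,\frac{t'-t}{2\bar t}.$$
All types in $\Theta_m$ lie between $m/C$ and $Cm$. Separating the cases $|F|>1/2$ and $|F|\le1/2$, we obtain, for each $i\in I_m$,
$$\min\{1,\rho^2(t,t')\}\le4F^2+C\int(\nabla_yF)^2\theta_i(y)\,d\nu(y). \tag{A.13}$$

Define
$$a_r(i)=E_0\int\{\nabla_{y_1}\cdots\nabla_{y_r}F(Z^i)\}^2\,\theta_i^{\otimes r}d\nu^r.$$
We use the Fock space identity [14, Theorem 1.1]. For a square integrable function $\Phi$ of a Poisson process with intensity $\theta$, it states that
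$$E_0\Phi^2=\sum_{k\ge0}\frac1{k!}\int(E_0\nabla_{y_1}\cdots\nabla_{y_k}\Phi)^2\,\theta^{\otimes k}d\nu^k.$$
Let $b_k\ge0$ be the $k$th term for $\Phi=F$. Applying the identity to the differences of $F$ gives $a_r(i)=\sum_kk(k-1)\cdots(k-r+1)b_k$. Splitting the sum for $a_1(i)$ at $k=2r\kappa$ yields
$$a_1(i)\le2r\kappa\,a_0(i)+\kappa^{1-r}a_r(i). \tag{A.14}$$

To bound $a_r(i)$, attach the sign $\zeta=1$ to atoms of $G'$ and $\zeta=-1$ to atoms of $G$. Let $E_z$ be the posterior expectation over $(\theta,\zeta)$ given $z$, under $G+G'$. Put $u=\theta/\theta_i-1$ and
$$\Psi(\xi)=\frac{E_z\,\zeta\prod_{k=1}^r\{1+\xi_ku(y_k)\}}{E_z\prod_{k=1}^r\{1+\xi_ku(y_k)\}},\qquad \xi\in[0,1]^r.$$
At each vertex of the cube, $\Psi$ equals $F$ evaluated at $z$ with the corresponding points added. Hence
$$\nabla_{y_1}\cdots\nabla_{y_r}F(z)=\int\partial_1\cdots\partial_r\Psi\,d\xi.$$
Every factor $1+\xi_ku(y_k)$ lies in $[1/C,C]$. By the quotient rule, the mixed derivative is bounded in absolute value by
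$$C_r\sum_{\mathcal P}\prod_{J\in\mathcal P}E_z\prod_{k\in J}|u(y_k)|,$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$. Since $\int u^2\theta_i\,d\nu\le C\rho^2(\theta,\theta_i)$, the inequalities of Jensen and Hölder give
$$a_r(i)\le C_r\int p_i(z)\,E_z\rho^{2r}(\theta,\theta_i)\,dz.$$
Insert $\tilde\theta_z$ by the triangle inequality and sum over $i$. Using $S\le S+S'$ and Lemma A.2,
$$\sum_{i\in I_m}a_r(i)\le C_r\iint p_\theta(z)\rho^{2r}(\theta,\tilde\theta_z)\,dz\,d(G+G')(\theta)\le C_r\,n/m. \tag{A.15}$$

Indices with $\mu_i\notin[m/4,2m]$ contribute $o(1)$ in total to $\int_{B_m}S$. The other indices put total mass $o(1)$ outside $W_m$. For them,
$$\sum_ia_0(i)\le\int_{W_m}SF^2+1\le2H^2+1.$$
Combining this with (A.13)–(A.15) proves (ii). $\square$

## Appendix B

This appendix proves Theorem 3.2 and Proposition 4.1. The lower bounds use the standard inequalities of Assouad and Fano, and the covering bound on mutual information of [22]. Spacing the square roots of the cell probabilities is a familiar device for categorical data [1,19].

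**Proof of Theorem 3.2.** By Lemma A.2 and concavity, the frequency estimator has risk at most $c/n+C(c/n)^\gamma$. Together with Theorem 3.1, this gives the upper bounds.

For the lower bounds, (A.2) allows us to use any number of cells up to $c$. We also need the following fact. With sample size $n$, the laws of one cell's list under two types $\theta$ and $\theta'$ have Hellinger affinity at most
$$\{1-\rho^2(\theta,\theta')/(2n)\}^n\le e^{-\rho^2(\theta,\theta')/2}. \tag{B.1}$$
Consider the rule that classifies each cell, from its own list, by maximum likelihood among the types present in $f$, and then normalizes. It is equivariant, and (B.1) bounds its probability of mistaking $\theta$ for $\theta'$. Therefore
$$nR^*(f)\le\sum_{i,l}D(\theta_i\|\theta_l)\,e^{-\rho^2(\theta_i,\theta_l)/2}. \tag{B.2}$$

*Case (B1).* Put $m=\varepsilon^{-2}/20$, and let $L\ge4$ be a constant to be chosen. Consider the pairs $(u,g)$ in which $u$ lies on a grid of spacing $L$ in $[\sqrt m,2\sqrt m]$ and $g$ lies in a maximal $(L/\sqrt m)$-separated subset of $\mathcal G$. There are at least $C^{-1}(\sqrt m/L)^{d+1}$ such pairs. We can therefore select $k$ of them, where
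$$C_L^{-1}\min\{c-1,n\varepsilon^2\}\le k\le\min\{c-1,n\varepsilon^2\}.$$
For signs $\zeta_i=\pm1$, give cell $i$ the type $(u_i+\zeta_i)^2g_i$. These cells have total probability at most $1/4$. One further cell, with a fixed conditional density, receives the remaining probability.

Changing one sign moves $f$ by at most $5/n$ in squared Hellinger distance. The two laws of the sample thus have affinity at least $e^{-3}$. For an estimator with cell probabilities $\check\pi_i$, the loss is at least
$$n^{-1}\sum_{i\le k}(u_i+\zeta_i-\sqrt{n\check\pi_i})^2.$$
By Assouad's lemma, the risk of any estimator, averaged over the signs, is at least $b_0k/n$ for an absolute constant $b_0>0$.

To bound the oracle's risk, note that
$$\rho^2(\mu g,\mu'g')=(\sqrt\mu-\sqrt{\mu'})^2+\sqrt{\mu\mu'}\,\rho^2(g,g').$$
The first $k$ types are therefore $L/2$-separated. By (B1)(i), at most $C(1+r)^{d+1}$ of them lie within distance $r$ of any one, with $C$ independent of $L$. Among them $D\le C\rho^2$. The last type is at squared distance at least $n/C$ from all the others, and its divergences from and to them are at most $Cn\log n$. Hence (B.2) gives
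$$nR^*(f)\le Ck\{e^{-L^2/16}+n\log n\;e^{-n/C}\}.$$
For large $L$, and then large $n$, this is at most $b_0k/2$. Thus $r(n,c)\ge b_0k/(2n)$, as required.

*Case (B2).* Use $k=\min\{c,\lfloor n/(L\log n)^{2\beta+1}\rfloor\}$ equally likely cells, where $L$ is a constant to be chosen. Put $m=n/k$ and $\delta=m^{-\gamma/2}$. Then $m\delta^2=\delta^{-1/\beta}\ge L\log n$. Draw $g_1,\dots,g_k$ independently and uniformly from a maximal $\eta\delta$-separated subset of $\mathcal G$. The logarithm of its size is at least $C^{-1}\eta^{-1/\beta}m\delta^2$.

Conditionally on its count, compare the law of cell $x$ with the uniform mixture over a $\delta$-net. By (A) and (A.1), the mutual information between $g_x$ and the sample is at most
$$\log M(\delta)+Cm\delta^2\le Cm\delta^2.$$
Fix $\eta$ small, independently of $L$. By Fano's inequality, any estimate of $g_x$ has Hellinger error at least $\eta\delta/2$ with probability at least $1/2$. By the chain rule and (A.1), every estimator of $f$ has average risk at least $\eta^2\delta^2/8$.

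On the other hand, (B.2) gives $R^*(f)\le Ck\,e^{-m\eta^2\delta^2/2}$. For $L\ge4/\eta^2$ this is at most $C/n=o(\delta^2)$. Hence $r(n,c)\ge C^{-1}(k/n)^\gamma$, which is the stated bound. $\square$

**Proof of Proposition 4.1.** Let $g_+\ne g_-$ belong to $\mathcal G$. Take $n$ equally likely cells, half with each density. Put $g=(g_++g_-)/2$ and $\psi=(g_+-g_-)/2$. With $G=\sum_i\delta_{\theta_i}$, formula (3.1) gives
$$t(\emptyset)=g,\qquad t(\{y\})=g+\frac{\psi(y)}{g(y)}\,\psi.$$
Apply Lemma A.3 with all indices in a single class, for which $\Gamma\le C$. Since every $\mu_i=1$, we obtain
$$E\sum_x\rho^2(nf^*(x,\cdot),t(Z_x))\le E\sum_xD_x\le C\log n. \tag{B.3}$$

If $Z_x=\{y\}$ and $Z_{x'}=\emptyset$, monotonicity implies
$$\rho(n\check f(x,\cdot),t(Z_x))+\rho(n\check f(x',\cdot),t(Z_{x'}))\ge\big\|(\sqrt g-\sqrt{t(\{y\})})_+\big\|_2.$$
The right side does not depend on $n$. It is positive whenever $\psi(y)\ne0$, because $\psi$ takes both signs on sets of positive measure.

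Arrange the cells in $n/2$ pairs. In each pair, the probability that the first cell has one observation and the second has none tends to $e^{-2}$, and that observation has density at least $a$. Hence
$$E\sum_x\rho^2(n\check f(x,\cdot),t(Z_x))\ge b_1n$$
for some $b_1>0$. By (B.3), the triangle inequality and (A.1), the regret $E\,D(f^*\|\check f)$ is at least $b_1/2-C(\log n)/n$. $\square$
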